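\documentclass[11pt,letterpaper,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\est}{{\widehat{\textnormal{\textbf{Tsupp}}}(k,m)}}

\title{A direct consistency proof for grid based support detection with heavy-tailed multivariate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anyone who holds several heavy-tailed risks needs to know which combinations of large losses are likely to occur. This information is carried by the support of the angular measure. Lehtomaa and Resnick proved that the support is consistently estimated by the grid cells containing the directions of the largest observations.

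We derive their theorem directly from the definition of multivariate regular variation, using a finite covering, Markov's inequality and the bound $1-p\le e^{-p}$. The proof needs neither consistency of the empirical angular measure, nor continuity of rasterization, nor an interchange of limits. If the cells cover the closed unit cube, their assumption on how the support meets the grid can be dropped, so that bivariate asymptotic independence is included.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper addresses one question: Why do the directions of the largest observations in a heavy-tailed sample recover the support of the angular measure? Our answer is a short proof of the consistency theorem of Lehtomaa and Resnick \cite[Theorem 2.1]{LR}.

In finance and insurance, the support describes how a very large total loss can be divided among assets or lines of business, and several methods have been proposed for finding it. Estimation from the directions of thresholded data is considered in \cite{DMR}. Bivariate models in which the support is an interval are treated in \cite{DR} and \cite[Theorem 5.1]{WR}. Other work searches for groups of components that can be large together \cite{GSC} or, beyond regular variation, for the directions with the heaviest tails \cite{HL}. The estimator of \cite{LR} is defined in every dimension. It bins the directions of the $k$ largest of $n$ observations in a grid of mesh $1/m$ and reports the occupied cells.

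The only proof of its consistency known to us is the original one. It starts from weak consistency of the empirical angular measure, quoted from \cite{DMR,Res07}, and deduces convergence of supports. It then shows that rasterization at a fixed resolution is continuous at suitable sets, lets the resolution grow, compares rasterizations at two resolutions, and joins the limits with a converging together theorem.

Our approach uses none of these steps. To locate a support it is enough to see one observation near each part of it, and there is no need to estimate how much mass the parts carry. We therefore look at a deterministic level which is exceeded by a number of observations of order $\sqrt{k}$. Since $\sqrt{k}$ is much smaller than $k$, the estimator uses all of these observations. Since $\sqrt{k}\to\infty$, they visit every part of the support.

\subsection{Why fixing the resolution creates difficulties.}

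Let $K$ be the support. To obtain convergence at each fixed resolution, it is assumed in \cite{LR} that for every $m$ and every cell $M$ of the grid with mesh $1/m$,
\begin{equation}\label{e:boundary}
K\cap\textnormal{cl}(M)\neq\emptyset \quad\text{implies}\quad K\cap\textnormal{int}(M)\neq\emptyset .
\end{equation}
The next example shows what this assumption guards against.

\begin{example}
Let $\prob(R>x)=x^{-\alpha}$ for $x\ge1$, and set $\bZ=(R-1,R+1)/2$. The share of the first component in the total is $1/2-1/(2R)$, so $K=\{1/2\}$. Fix an even $m$. The cell containing $K$ is $[1/2,1/2+1/m)$, but every observation with $R\ge m/2$ falls in the neighboring cell $[1/2-1/m,1/2)$. Large observations thus always select the wrong cell. Yet the wrong cell lies within distance $1/m$ of $K$, and the error is harmless as $m\to\infty$.
\end{example}

In two dimensions, \eqref{e:boundary} also excludes every interval with a rational endpoint in $(0,1)$, as well as the support $K=\{0,1\}$ of asymptotic independence. These restrictions do not arise if the estimator is compared directly with $K$.

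\subsection{Structure of the paper}

Notation is collected in the remainder of Section \ref{sec:intro}. Section \ref{sec:est} recalls the estimator and Section \ref{sec:cons} contains the proof of consistency. Section \ref{sec:disc} matches our assumptions and conventions with those of \cite{LR}. An example with asymptotically independent risks is given in Section \ref{sec:ai}.

\subsection{Basic definitions}

Let $N\ge2$. We write $\|\cdot\|$ for the $L_1$-norm, $d$ for Euclidean distance and $C^N_+:=\{\mathbf z\in\mathbb{R}^N_+:\|\mathbf z\|=1\}$ for the simplex. Balls are open and Euclidean. Put $A^\delta:=\{\mathbf x:d(\mathbf x,A)<\delta\}$, so that the Hausdorff distance between compact sets is
\[
D(A,A'):=\inf\{\delta>0:A\subset (A')^\delta,\ A'\subset A^\delta\}.
\]
The empty set is at infinite distance from every nonempty set.

\subsection{Multivariate regular variation}

\begin{definition}
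Let $\bZ$ be a random vector in $\mathbb{R}^N_+$ and put $R:=\|\bZ\|$ and $\Theta:=\bZ/R$, with $\Theta$ a fixed point of $C^N_+$ if $R=0$. The vector is \emph{multivariate regularly varying} (MRV) if there are $c,\alpha>0$, a function $b(t)\uparrow\infty$ and a probability measure $\s$ on $C^N_+$, the \emph{angular measure}, such that
\begin{equation}\label{e:mrv}
t\,\prob\bigl((R/b(t),\Theta)\in\cdot\,\bigr)\to c\,\nu_\alpha\times\s,\qquad t\to\infty,
\end{equation}
vaguely on $(0,\infty]\times C^N_+$. Here $\nu_\alpha((x,\infty])=x^{-\alpha}$.
\end{definition}

\subsection{Simplex mappings and the support}

Fix a continuous map $T\colon C^N_+\to[0,1]^{N-1}$. The simplex mappings of \cite{LR} multiply distances by a constant, so they qualify. We call $\bU:=T(\Theta)$ the \emph{direction} of $\bZ$ and put $\s_T:=\s\circ T^{-1}$. The set to be estimated is
\[
K:=\textbf{supp}(\s_T).
\]
It is compact and nonempty, and every open set that meets it has positive $\s_T$-measure.

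The only result quoted in the proof is the portmanteau theorem \cite[Proposition 3.12]{Res87}: if Radon measures $\mu_t$ converge vaguely to $\mu$, then $\limsup\mu_t(F)\le\mu(F)$ for compact $F$, and $\liminf\mu_t(G)\ge\mu(G)$ for open, relatively compact $G$. Taking $F=[1,\infty]\times C^N_+$ and $G=(1,\infty]\times T^{-1}(B)$ in \eqref{e:mrv} gives, for every open set $B$ that meets $K$,
\begin{equation}\label{e:two}
\limsup_{t\to\infty}t\,\prob(R>b(t))<\infty,\qquad
\liminf_{t\to\infty}t\,\prob(R>b(t),\,\bU\in B)>0 .
\end{equation}

\section{Support estimation}

This section recalls the grid based estimator and proves that it is consistent.

The ingredients of the proof have a history. Estimating a support by thickening the sample goes back at least to Devroye and Wise \cite{DW}. For samples from a fixed distribution, it is standard to cover the support by finitely many balls and bound the probability that one stays empty; see e.g.\ \cite{CGLM,CR}. Comparing an order statistic with a deterministic level is routine in heavy tail analysis \cite{Res07}. The estimator and condition \eqref{e:stray} below are due to \cite{LR}, where the diameter of a cell is also used, in Proposition 2.2, to approximate a fixed set. What we add is to run the covering argument at the level $b(n/\sqrt{k})$, which makes limit theory for random measures and for rasterization unnecessary.

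\subsection{Support estimator and related quantities}\label{sec:est}

Let $\bZ_1,\bZ_2,\ldots$ be iid copies of $\bZ$, with norms $R_i$ and directions $\bU_i$. For $1\le k<n$, let $R_{(k+1)}$ be the $(k+1)$st largest of $R_1,\ldots,R_n$. An observation $i\le n$, and also its direction, is called \emph{retained} if $R_i>R_{(k+1)}$. At most $k$ observations are retained, and exactly $k$ if there are no ties.

For $m\ge2$, divide $[0,1]$ into the intervals $[j/m,(j+1)/m)$, $j=0,\ldots,m-1$, and add the point $1$ to the last one. The products of $N-1$ such intervals are the \emph{cells}. They partition $[0,1]^{N-1}$ and have diameter $\sqrt{N-1}/m$.

\begin{definition}[Support estimator]
The set $\est$ is the closure of the union of those cells which contain a retained direction.
\end{definition}

This is \cite[Definition 2.2]{LR} with rejection threshold $q=0$, the case treated in their theorem. We use two evident properties of the estimator: it contains every retained direction, and each of its points is within distance $\sqrt{N-1}/m$ of a retained direction.

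Retained directions far from the support are counted by
\[
V_n(\eta):=\#\{i\le n: R_i>R_{(k+1)},\ d(\bU_i,K)>\eta\}.
\]
In \cite[(2.7)]{LR} the retained directions are listed as identically distributed vectors $\bU^{(k)}_1,\ldots,\bU^{(k)}_k$. In that notation $\ex V_n(\eta)=k\,\prob(d(\bU_1^{(k)},K)>\eta)$, so their hypothesis \cite[(2.15)]{LR} reads
\begin{equation}\label{e:stray}
\lim_{n\to\infty}\ex V_n(\eta)=0\qquad\text{for every }\eta>0 .
\end{equation}

\subsection{Consistency of the grid based support estimator}\label{sec:cons}

\begin{theorem}\label{th:main}
Let $\bZ_1,\bZ_2,\ldots$ be iid MRV vectors in $\mathbb{R}^N_+$ and let $K=\textnormal{\textbf{supp}}(\s_T)$. Suppose that $k=k(n)<n$ and $m=m(n)$ tend to infinity and that \eqref{e:stray} holds. Then for every $\delta>0$, as $n\to\infty$,
\begin{equation}\label{e:outer}
\prob\bigl(\est\subset K^\delta\bigr)\to1
\end{equation}
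and
\begin{equation}\label{e:inner}
\prob\bigl(K\subset\est^{\delta}\bigr)\to1 .
\end{equation}
Equivalently, $D(\est,K)\stackrel{P}{\to}0$, that is, $\est\Rightarrow K$ in the Hausdorff metric.
\end{theorem}

\begin{proof}
Take $n$ so large that $\sqrt{N-1}/m<\delta/2$. A point of $\est$ outside $K^\delta$ is then within distance less than $\delta/2$ of a retained direction, whose distance from $K$ must exceed $\delta/2$. Hence
\[
\prob\bigl(\est\not\subset K^\delta\bigr)\le\prob\bigl(V_n(\delta/2)\ge1\bigr)\le\ex V_n(\delta/2)\to0,
\]
which is \eqref{e:outer}.

For \eqref{e:inner}, cover $K$ by balls $B_1,\ldots,B_J$ of radius $\delta/2$ with centers in $K$. The balls do not depend on $n$. Put $t:=n/\sqrt{k}$ and suppose that
\begin{enumerate}
\item[(a)] at most $k$ of the norms $R_1,\ldots,R_n$ exceed $b(t)$, and
\item[(b)] for each $j\le J$ there is an $i\le n$ with $R_i>b(t)$ and $\bU_i\in B_j$.
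\end{enumerate}
By (a) we have $R_{(k+1)}\le b(t)$, so the observations in (b) are retained. Every $B_j$ therefore meets $\est$, and $K\subset\est^{\delta}$ follows.

Bound the probability that (a) fails by Markov's inequality, and the probability that (b) fails by independence and $1-p\le e^{-p}$. Since $n=t\sqrt{k}$, this gives
\begin{align*}
\prob\bigl(K\not\subset\est^{\delta}\bigr)
&\le\frac nk\,\prob(R>b(t))+\sum_{j=1}^J\bigl(1-\prob(R>b(t),\,\bU\in B_j)\bigr)^n\\
&\le\frac{t\,\prob(R>b(t))}{\sqrt{k}}+\sum_{j=1}^J\exp\Bigl(-\sqrt{k}\;t\,\prob(R>b(t),\,\bU\in B_j)\Bigr).
\end{align*}
As $n\to\infty$, both $k\to\infty$ and $t\ge\sqrt n\to\infty$. So each of the $J+1$ terms tends to $0$ by \eqref{e:two}.

The last sentence of the theorem follows from the definition of $D$ and the fact that the limit $K$ is not random.
\end{proof}

\subsection{Discussion on the assumptions}\label{sec:disc}

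Theorem 2.1 of \cite{LR} reaches the same conclusion under two further hypotheses, namely $k/n\to0$ and the boundary condition \eqref{e:boundary}. Three details of its formulation can be read in more than one way. The remarks below check that each reading is covered. None of them is used in the proof above.

\begin{remark}[The upper faces of the cube]
Taken literally, the half-open cells of \cite{LR} cover only $[0,1)^{N-1}$, so a direction with a coordinate equal to $1$ is ignored. Under their hypothesis \eqref{e:boundary}, our proof applies to this version as well. Nothing changes in \eqref{e:outer}. For \eqref{e:inner}, note that at a fine enough resolution the center of $B_j$ lies in the closure of a cell contained in $B_j$. By \eqref{e:boundary}, $K$ meets the interior of this cell, and so it meets the open set $B_j\cap(0,1)^{N-1}$. Use this set in place of $B_j$ in (b). All of its points belong to cells, and \eqref{e:two} applies to it.
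\end{remark}

\begin{remark}[The ambient space]
Cells may protrude from $T(C^N_+)$, so we regard $\est$ as a subset of $[0,1]^{N-1}$, as does the proof in \cite{LR}. Its intersection with $T(C^N_+)$ has the two properties noted in Section \ref{sec:est}, and is therefore consistent by the same proof.
\end{remark}

\begin{remark}[The conditional form of \eqref{e:stray}]
The law of $\bU_1^{(k)}$ is specified in \cite{LR} conditionally on $R_{(k+1)}$. If the probability in \cite[(2.15)]{LR} is also read conditionally, the hypothesis becomes
\begin{equation}\label{e:cond}
k\,p_\eta(R_{(k+1)})\stackrel{P}{\to}0,\qquad\text{where }p_\eta(r):=\prob(d(\bU,K)>\eta\mid R>r).
\end{equation}
Our proof uses \eqref{e:stray} only to get $\prob(V_n(\eta)\ge1)\to0$, and \eqref{e:cond} gives this too, even if there are ties.

To see this, let $\rho_i$ be the $k$th largest of the $n-1$ norms other than $R_i$. Observation $i$ is retained exactly when $R_i>\rho_i$, and then $R_{(k+1)}=\rho_i$. Fix $\varepsilon>0$ and put $A:=\{r:k\,p_\eta(r)\le\varepsilon\}$. Since $\rho_i$ is independent of $\bZ_i$,
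\begin{align*}
\prob\bigl(V_n(\eta)\ge1,\ R_{(k+1)}\in A\bigr)
&\le\sum_{i=1}^n\prob\bigl(R_i>\rho_i,\ d(\bU_i,K)>\eta,\ \rho_i\in A\bigr)\\
&\le\frac{\varepsilon}{k}\sum_{i=1}^n\prob(R_i>\rho_i)\le\varepsilon,
\end{align*}
because at most $k$ observations are retained. By \eqref{e:cond}, $\prob(R_{(k+1)}\notin A)\to0$, and $\varepsilon$ is arbitrary.
\end{remark}

\section{An example with asymptotic independence}\label{sec:ai}

We close by checking \eqref{e:stray} in a basic model for which \eqref{e:boundary} fails.

\subsection{Independent Pareto risks}

Let $\bZ=(Z^{(1)},Z^{(2)})$ have independent components with $\prob(Z^{(j)}>x)=x^{-\alpha}$ for $x\ge1$, and let $T$ be the projection on the first coordinate. This is the standard example of an MRV vector with $K=\{0,1\}$. Suppose $k\to\infty$ and $k^2/n\to0$, and for $n\ge2k$ put $r:=(n/(2k))^{1/\alpha}$.

The number $X$ of indices $i\le n$ with $Z_i^{(1)}>r$ is binomial with success probability $2k/n$. Thus
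\[
\prob(R_{(k+1)}\le r)\le\prob(X\le k)\le2^k\,\ex\,2^{-X}=2^k(1-k/n)^n\le(2/e)^k .
\]
If $R>r$ and $d(\bU,K)>\eta$, then both components of $\bZ$ exceed $\eta r$. Splitting according to whether $R_{(k+1)}\le r$, we obtain
\[
\ex V_n(\eta)\le k(2/e)^k+n(\eta r)^{-2\alpha}=k(2/e)^k+4\eta^{-2\alpha}\,\frac{k^2}{n}\to0 .
\]
By Theorem \ref{th:main}, $\est\Rightarrow\{0,1\}$ for every sequence $m(n)\to\infty$.

\subsection{Final thoughts}

Consistency of the empirical angular measure is usually obtained by proving a law of large numbers for the tail empirical measure, showing that $R_{(k+1)}/b(n/k)$ converges in probability, and rescaling by this random factor; see \cite{Res07}. Such precision is needed because an error in the threshold changes the estimated masses. For the support, the one-sided bound $R_{(k+1)}\le b(n/\sqrt{k})$ is enough, and it has so much slack that a first moment proves it. The practical difficulty that remains is to choose $k$ small enough for \eqref{e:stray} to hold.

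\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{CGLM}
{\sc Chazal, F., Glisse, M., Labru\`ere, C., and Michel, B.}
Optimal rates of convergence for persistence diagrams in topological data analysis. arXiv:1305.6239.

\bibitem{CR}
{\sc Cuevas, A., and Rodr\'iguez-Casal, A.}
On boundary estimation. {\em Adv. in Appl. Probab. 36} (2004), 340--354.

\bibitem{DMR}
{\sc Das, B., Mitra, A., and Resnick, S.}
Living on the multidimensional edge: seeking hidden risks using regular variation. {\em Adv. in Appl. Probab. 45} (2013), 139--163.

\bibitem{DR}
{\sc Das, B., and Resnick, S.~I.}
Hidden regular variation under full and strong asymptotic dependence. {\em Extremes 20} (2017), 873--904.

\bibitem{DW}
{\sc Devroye, L., and Wise, G.~L.}
Detection of abnormal behavior via nonparametric estimation of the support. {\em SIAM J. Appl. Math. 38} (1980), 480--488.

\bibitem{GSC}
{\sc Goix, N., Sabourin, A., and Cl\'emen\c{c}on, S.}
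Sparse representation of multivariate extremes with applications to anomaly ranking. arXiv:1603.09584.

\bibitem{HL}
{\sc H\"agele, M., and Lehtomaa, J.}
On the identification of the riskiest directional components from multivariate heavy-tailed data. arXiv:2112.05759.

\bibitem{LR}
{\sc Lehtomaa, J., and Resnick, S.~I.}
Asymptotic independence and support detection techniques for heavy-tailed multivariate data. {\em Insurance Math. Econom. 93} (2020), 262--277. Statement and equation numbers refer to arXiv:1904.00917.

\bibitem{Res87}
{\sc Resnick, S.~I.}
{\em Extreme Values, Regular Variation, and Point Processes}. Springer, New York, 1987.

\bibitem{Res07}
{\sc Resnick, S.~I.}
{\em Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}. Springer, New York, 2007.

\bibitem{WR}
{\sc Wang, T., and Resnick, S.~I.}
2RV+HRV and testing for strong vs full dependence. arXiv:2312.16332.

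\end{thebibliography}
\end{footnotesize}

\end{document}
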